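# A Short Proof of the Error Bound for Constrained Joint Maximum Likelihood Estimation in Item Response Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Joint maximum likelihood makes it practical to fit multidimensional item response models to large, incomplete data sets. Chen, Li and Zhang justified a constrained version of this estimator by a finite-sample error bound, whose proof rests on empirical process and random matrix theory. We give a short, self-contained proof of that bound. The argument perturbs the estimate by Gaussian noise and uses only Markov's inequality, Jensen's inequality and a second-order Taylor expansion. The constant obtained is explicit and independent of the number of latent traits, the failure probability is exponentially small, and no minimum number of observed responses is required. The accompanying bound for the loading space follows in a few lines.

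KEY WORDS: Item response theory, joint maximum likelihood, 1-bit matrix completion, Hellinger affinity, Gaussian perturbation

## 1 Introduction

Multidimensional item response models explain the answers of $N$ respondents to $J$ items through $K$ latent traits. One way to fit them is to maximize the likelihood over person and item parameters together. The number of parameters then grows with the data, and classical likelihood theory does not apply. Chen, Li and Zhang (2017), henceforth CLZ, studied the constrained joint maximum likelihood estimator (CJMLE), in which every parameter vector has squared norm at most $C$. Their main theorem bounds the mean squared error of the fitted logits by a multiple of $Ce^C\sqrt{(N+J)/n}$, where $n$ is the expected number of observed responses.

The difficulty is to control the likelihood at all feasible parameters at once, and three approaches are available. CLZ invoke Lemma A.1 of Davenport et al. (2014), which is proved by symmetrization, the contraction principle, nuclear norm duality, and the bound of Seginer (2000) on the norm of a random matrix. Cai and Zhou (2013) obtain a bound of the same order, free of $K$, under sampling with replacement. They combine the risk bounds of Bartlett and Mendelson (2002) with a Rademacher complexity estimate that comes from Grothendieck's inequality (Srebro and Shraibman, 2005). Chen et al. (2020) and Chen and Li (2022) exploit exact low rank to obtain faster rates for fixed $K$. The latter paper uses an extension of the spectral norm bound of Bandeira and van Handel (2016) and a singular value inequality for Hadamard products.

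This paper proves the theorem of CLZ without any of these tools and without a covering argument. We average the square root of the likelihood ratio, suitably normalized, over one fixed distribution of matrices with Gaussian factors. Markov's inequality bounds this single average. Translating the Gaussian factors then gives a bound at every feasible parameter.

The ingredients have a history. Likelihood bounds based on the Hellinger affinity are developed in Barron and Cover (1991) and Zhang (2006), and Soni et al. (2016) apply them to matrix completion with estimators restricted to a finite grid. The closest work in method is Barron et al. (2008) and Chatterjee and Barron (2014). From it we take the idea of replacing a parameter by an unbiased random approximation and expanding both the likelihood and the divergence to second order. Gaussian translation is a standard PAC-Bayesian device (e.g., Langford and Shawe-Taylor, 2002; Zhivotovskiy, 2024), and related arguments are applied to Bayesian matrix completion by Cottet and Alquier (2018) and Alquier and Ridgway (2020). Our reduction of dimension is a random projection (Johnson and Lindenstrauss, 1984), used in the manner of Maurey's empirical method (Pisier, 1981). Our contribution is to combine these ideas into a direct proof for the CJMLE, which to our knowledge has not been done.

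Section 2 recalls the model and the estimator, and Section 3 states the results. Section 4 discusses why the argument is short and what it leaves out. Complete proofs are in the Appendix.

## 2 Method

### 2.1 Model

Respondent $i$ has a trait vector $\theta_i\in\mathbb R^K$, and item $j$ has a loading vector $a_j\in\mathbb R^K$. These vectors form the rows of $\Theta_{N\times K}$ and $A_{J\times K}$, and the matrix of logits is $M=(m_{ij})=\Theta A^\top$. A star marks true values. The responses $Y_{ij}$ are independent, with $P(Y_{ij}=y)=q_{m^*_{ij}}(y)$, where

$$
q_x(y)=\frac{e^{xy}}{1+e^x},\qquad y\in\{0,1\}.
$$

### 2.2 Constrained Joint Maximum Likelihood Estimator

Let $\omega_{ij}$ equal 1 if $Y_{ij}$ is observed and 0 otherwise. For any real $N\times J$ matrix $X=(x_{ij})$, the log-likelihood is

$$
l(X)=\sum_{i,j}\omega_{ij}\log q_{x_{ij}}(Y_{ij}).
$$

Fix $C>0$, and call $(\Theta,A)$ *feasible* if $\|\theta_i\|^2\le C$ and $\|a_j\|^2\le C$ for all $i$ and $j$. The CJMLE $(\hat\Theta,\hat A)$ is any maximizer of $l(\Theta A^\top)$ over the feasible pairs.

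## 3 Theory

We work under the assumptions of CLZ.

**A1.** The true pair $(\Theta^*,A^*)$ is feasible.

**A2.** The $\omega_{ij}$ are independent of one another and of the responses, and $P(\omega_{ij}=1)=n/(NJ)$ for some $0<n\le NJ$.

**Theorem 1.** *Under A1 and A2, the following holds with probability at least $1-2e^{-(N+J)}$. Every feasible pair $(\Theta,A)$ with $l(\Theta A^\top)\ge l(M^*)$, and in particular the CJMLE, satisfies*

$$
\frac1{NJ}\|\Theta A^\top-\Theta^*(A^*)^\top\|_F^2\le 128\,Ce^C\sqrt{\frac{N+J}{n}}. \tag{1}
$$

Since $e^{-(N+J)}\le 1/(N+J)$, this gives Theorem 1 of CLZ with their constants taken as $C_1=2$ and $C_2=128$. Three further points are worth noting. First, their condition $n\ge(N+J)\log(NJ)$ is not needed. Second, the constant does not depend on $K$, in line with Cai and Zhou (2013), whereas the proof of CLZ absorbs a factor $\sqrt K$ into $C_2$. Third, the estimate need only fit the data as well as the truth does, so exact maximization is unnecessary.

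We turn to the loadings. Let $V^*$ and $\hat V$ be the column spaces of $A^*$ and $\hat A$. The sine of their largest principal angle is

$$
\sin\angle(V^*,\hat V)=\max_{v\in V^*,\ \|v\|=1}\ \min_{\hat v\in\hat V}\|v-\hat v\|.
$$

Recovering $V^*$ requires the signal strength condition of CLZ.

**A3.** The $K$th largest singular value $\sigma_K^*$ of $M^*$ is at least $C_3\sqrt{NJ}$, for a constant $C_3>0$.

**Theorem 2.** *Under A1–A3, with probability at least $1-2e^{-(N+J)}$,*

$$
\sin\angle(V^*,\hat V)\le\frac{(128\,Ce^C)^{1/2}}{C_3}\left(\frac{N+J}{n}\right)^{1/4}.
$$

Consistency is an immediate consequence.

**Corollary 1.** *Let A1–A3 hold with $C$ and $C_3$ fixed, and let $N$, $J$ and $n/(N+J)$ tend to infinity. Then $\sin\angle(V^*,\hat V)\to0$ in probability.*

## 4 Discussion

Two features make the proof short. The first is that the square root of the likelihood ratio has an explicit expectation over both the responses and the missingness pattern. The two sources of randomness are therefore handled in one line. This formula holds for unbounded logits, which allows us to use Gaussian factors without truncation.

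The second is that one Gaussian distribution serves for all feasible parameters, whatever $K$ is. With $r$ auxiliary factors, translating that distribution to a given parameter costs a term of order $r(N+J)$, and removing the noise costs a term of order $nC^2/r$. Balancing the two gives $C\sqrt{n(N+J)}$. This calculation does the work of the complexity and spectral norm bounds in the earlier proofs.

The argument as given does not yield the sharper rate $K(N+J)/n$ of Chen and Li (2022). It also concerns only the logistic model of the CLZ preprint; the general link functions of the later journal version are not treated here.

## 5 Appendix

### 5.1 Proof of Theorem 1

*Proof.* Put $d=N+J$, $p=n/(NJ)$ and $\delta=\sqrt{d/n}$. Feasible logits lie in $[-C,C]$, so the left side of (1) is at most $4C^2$, and (1) is trivial if $\delta\ge Ce^{-C}$. We may thus assume $\delta<\min(C,1)$. Then $d<n$, and the integer $r=\lceil C/\delta\rceil$ satisfies $C/\delta\le r\le 2C/\delta$.

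**Step 1: The affinity.** Define

$$
\rho(x,m)=\sum_{y=0}^1\sqrt{q_x(y)q_m(y)}=\frac{1+e^{(x+m)/2}}{\sqrt{(1+e^x)(1+e^m)}}\in(0,1].
$$

For $|x|,|m|\le C$, the bounds $|\sinh t|\ge|t|$ and $\cosh t\le e^{|t|}$ give

$$
1-\rho(x,m)\ge\frac{1-\rho(x,m)^2}{2}=\frac{\sinh^2((x-m)/4)}{2\cosh(x/2)\cosh(m/2)}\ge\frac{(x-m)^2}{32e^C}. \tag{2}
$$

The function $L(x)=\log q_x(y)$ satisfies $|L'|\le1$ and $-1/4\le L''\le0$. Hence $(e^{L/2})''=(L'^2/4+L''/2)e^{L/2}\le e^{L/2}/4$, and for all real $x$ and $m$,

$$
\partial_x^2\log q_x(y)\ge-\tfrac14,\qquad \partial_x^2\rho(x,m)\le\tfrac14\rho(x,m)\le\tfrac14. \tag{3}
$$

For a real $N\times J$ matrix $X$, set

$$
F(X)=\tfrac12\{l(X)-l(M^*)\}+p\sum_{i,j}\{1-\rho(x_{ij},m^*_{ij})\}.
$$

If $X$ is nonrandom, independence gives

$$
E\,e^{\{l(X)-l(M^*)\}/2}=\prod_{i,j}\big[1-p\{1-\rho(x_{ij},m^*_{ij})\}\big].
$$

Since $1-t\le e^{-t}$, it follows that $Ee^{F(X)}\le1$.

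**Step 2: A Gaussian average.** For a $d\times r$ matrix $W$ with rows $w_1,\dots,w_d$, let $T(W)$ be the $N\times J$ matrix with entries $(C/r)\,w_i^\top w_{N+j}$. Let $Z_{d\times r}$ and $G_{K\times r}$ be matrices of independent standard normal variables, independent of each other and of the data. Write $\tilde E$ for expectation over $(Z,G)$ with the data held fixed.

By Step 1, $E\tilde Ee^{F(T(Z))}\le1$. Also $E\exp(\sum_{i,j}\omega_{ij})=\{1+p(e-1)\}^{NJ}\le e^{2n}$. By Markov's inequality, the data satisfy

$$
\tilde Ee^{F(T(Z))}\le e^d\qquad\text{and}\qquad\sum_{i,j}\omega_{ij}\le3n \tag{4}
$$

with probability at least $1-e^{-d}-e^{-n}\ge1-2e^{-d}$. Fix such data for the rest of the proof. As $F$ grows at most linearly, its Gaussian expectations below are finite.

For any fixed $d\times r$ matrix $B$, translating the variable in the Gaussian integral and applying Jensen's inequality give

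$$
\begin{aligned}
e^d\ge\tilde Ee^{F(T(Z))}
&=\tilde E\exp\big\{F(T(Z+B))-\operatorname{tr}(B^\top Z)-\tfrac12\|B\|_F^2\big\}\\
&\ge\exp\big\{\tilde EF(T(Z+B))-\tfrac12\|B\|_F^2\big\}.
\end{aligned} \tag{5}
$$

**Step 3: Translation to a feasible pair.** Let $(\Theta,A)$ be any feasible pair, and put

$$
M=\Theta A^\top,\qquad U=\frac1{\sqrt C}\begin{pmatrix}\Theta\\A\end{pmatrix},\qquad\tilde M=T(Z+UG).
$$

The rows of $U$ have norm at most 1, so $\tilde E\|UG\|_F^2=r\|U\|_F^2\le rd$. Take logarithms in (5), set $B=UG$ conditionally on $G$, and average over $G$. This yields

$$
\tilde EF(\tilde M)\le d+\frac{rd}{2}. \tag{6}
$$

The $r$ columns of $Z+UG$ are independent $N(0,I+UU^\top)$ vectors. Thus $\tilde m_{ij}$ is the average of $r$ independent copies of $C\xi\eta$, where $(\xi,\eta)$ is centered bivariate normal with variances at most 2 and covariance $m_{ij}/C\in[-1,1]$. For such a pair, $\operatorname{Var}(\xi\eta)=\operatorname{Var}(\xi)\operatorname{Var}(\eta)+\operatorname{Cov}(\xi,\eta)^2\le5$. Therefore

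$$
\tilde E\tilde m_{ij}=m_{ij},\qquad\tilde E(\tilde m_{ij}-m_{ij})^2\le\frac{5C^2}{r}.
$$

Now $F$ is a sum of functions of single entries, and by (3) the $(i,j)$ summand has second derivative at least $-(\omega_{ij}/8+p/4)$ on the whole real line. Expand each summand about $m_{ij}$. The linear terms have mean zero, so by (4),

$$
\tilde EF(\tilde M)\ge F(M)-\frac12\left(\frac{3n}{8}+\frac n4\right)\frac{5C^2}{r}\ge F(M)-\frac{2nC^2}{r}. \tag{7}
$$

Finally, suppose that $l(M)\ge l(M^*)$. Then (2), (6) and (7) give

$$
\frac{n}{32e^C}\cdot\frac{\|M-M^*\|_F^2}{NJ}\le F(M)\le d+\frac{rd}{2}+\frac{2nC^2}{r}\le4nC\delta,
$$

where the last step uses $d=n\delta^2$, $\delta<C$ and $C/\delta\le r\le2C/\delta$. This is (1). By A1, the CJMLE satisfies $l(\hat\Theta\hat A^\top)\ge l(M^*)$, so the bound applies to it. $\square$

### 5.2 Proof of Theorem 2

*Proof.* Write $\hat M=\hat\Theta\hat A^\top$. By A3, the range of $(M^*)^\top=A^*(\Theta^*)^\top$ is a $K$-dimensional subspace of $V^*$, and hence equals $V^*$. By the singular value decomposition, each unit vector $v\in V^*$ has the form $(M^*)^\top w$ with $\|w\|\le1/\sigma_K^*$. The vector $\hat v=\hat M^\top w=\hat A(\hat\Theta^\top w)$ lies in $\hat V$, and

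$$
\|v-\hat v\|\le\|\hat M-M^*\|_F\,\|w\|\le\frac{\|\hat M-M^*\|_F}{C_3\sqrt{NJ}}.
$$

The result now follows from Theorem 1. $\square$

## References

Alquier, P. and Ridgway, J. (2020). Concentration of tempered posteriors and of their variational approximations. *The Annals of Statistics*, 48(3):1475–1497.

Bandeira, A. S. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *The Annals of Probability*, 44(4):2479–2506.

Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. *IEEE Transactions on Information Theory*, 37(4):1034–1054.

Barron, A. R., Huang, C., Li, J. Q., and Luo, X. (2008). The MDL principle, penalized likelihoods, and statistical risk. In *Festschrift for Jorma Rissanen*. Tampere University Press, Tampere, Finland.

Bartlett, P. L. and Mendelson, S. (2002). Rademacher and Gaussian complexities: Risk bounds and structural results. *Journal of Machine Learning Research*, 3:463–482.

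Cai, T. T. and Zhou, W.-X. (2013). A max-norm constrained minimization approach to 1-bit matrix completion. *Journal of Machine Learning Research*, 14:3619–3647.

Chatterjee, S. and Barron, A. (2014). Information theoretic validity of penalized likelihood. *arXiv:1401.6714*.

Chen, Y. and Li, X. (2022). Determining the number of factors in high-dimensional generalized latent factor models. *Biometrika*, 109(3):769–782.

Chen, Y., Li, X., and Zhang, S. (2017). Joint maximum likelihood estimation for high-dimensional exploratory item response analysis. Preprint, *arXiv:1712.06748*. A revised version appeared in *Psychometrika*, 84(1):124–146, 2019. Theorem numbers here refer to the preprint with the title given.

Chen, Y., Li, X., and Zhang, S. (2020). Structured latent factor analysis for large-scale data: Identifiability, estimability, and their implications. *Journal of the American Statistical Association*, 115(532):1756–1770.

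Cottet, V. and Alquier, P. (2018). 1-bit matrix completion: PAC-Bayesian analysis of a variational approximation. *Machine Learning*, 107(3):579–603.

Davenport, M. A., Plan, Y., van den Berg, E., and Wootters, M. (2014). 1-bit matrix completion. *Information and Inference*, 3(3):189–223.

Johnson, W. B. and Lindenstrauss, J. (1984). Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics*, 26:189–206.

Langford, J. and Shawe-Taylor, J. (2002). PAC-Bayes & margins. In *Advances in Neural Information Processing Systems 15*.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. In *Séminaire d'Analyse Fonctionnelle 1980–1981*, exposé 5. École Polytechnique, Palaiseau.

Seginer, Y. (2000). The expected norm of random matrices. *Combinatorics, Probability and Computing*, 9(2):149–166.

Soni, A., Jain, S., Haupt, J., and Gonella, S. (2016). Noisy matrix completion under sparse factor models. *IEEE Transactions on Information Theory*, 62(6):3636–3661.

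Srebro, N. and Shraibman, A. (2005). Rank, trace-norm and max-norm. In *Proceedings of the 18th Annual Conference on Learning Theory*, pages 545–560.

Zhang, T. (2006). From $\epsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *The Annals of Statistics*, 34(5):2180–2210.

Zhivotovskiy, N. (2024). Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle. *Electronic Journal of Probability*, 29.
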